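# Calibration Implies Stability in Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decentralized matching markets in which all agents learn at the same time, each from its own enrollment record. We prove that such a market approaches stability if and only if every agent is calibrated, meaning that its enrollment errors average out over the periods in which it uses similar cutoffs. The result holds for arbitrary preferences, an unobserved aggregate state, and any combination of learning algorithms. The total error in expected enrollments is at most $7\sqrt{R\delta}$, where $R$ counts applications and seats and $\delta$ is the total calibration error. This bound is sharp up to the constant. Each agent can secure its own calibration whatever its rivals do. In finite markets with a common rounding lottery, including markets with contracts, the realized outcome is then exactly stable in all but a vanishing fraction of periods. Under aggregate uncertainty, the gain from deviating is asymptotically at most the penalty on the fluctuation caused by the state. Improving this guarantee by more than a constant factor is PPAD-hard, even with two states.

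## 1. Introduction

A college that sends out offers is making a forecast. It admits more students than it has seats because it expects some of them to decline. How many decline depends on the students' preferences and on the offers of other colleges, which rest on forecasts of their own. A statistician would judge each college separately, by asking whether its forecasts are calibrated. An economist would judge the market as a whole, by asking whether the matching is stable. This paper shows that the two standards coincide.

Dai and Jordan (2021a) formulated single-stage decentralized matching as a learning problem. Agents (colleges) simultaneously pull sets of arms (students), each arm accepts its favorite offer, and agents are penalized for exceeding their quotas. They asked whether strategies learned from local data can be incentive-compatible, stable and fair. Their analysis takes an agent's acceptance probability to be a fixed function, determined by fixed strategies of its rivals. When all agents learn, there is no such function, since every revision of a cutoff changes the data seen by the others.

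We answer their question for this case, without choosing an algorithm for the agents. Call an agent *calibrated* if, over the periods in which its cutoff lay in any given interval, it met its enrollment plan on average. This is a weak requirement. A forecaster who always announces one half for a fair coin is calibrated and is never right. One might therefore expect calibrated colleges to keep surprising one another, overfilling in some years and underfilling in others. We prove that they cannot. If all agents are calibrated, the errors caused by competition vanish, and only the errors caused by Nature remain.

The proof is a conservation argument. A calibrated forecast is less dispersed than the outcome it predicts, and strictly less unless it is exact. A matching market, however, cannot amplify dispersion, because one additional offer causes at most one additional rejection. When dispersion is measured by the Gini mean difference, these two facts force all forecasts to be exact at once.

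### 1.1 Related Work

**College Admissions.** Stable matchings (Gale and Shapley, 1962) are described by market-clearing cutoffs (Azevedo and Leshno, 2016). Che and Koh (2016) showed that aggregate uncertainty leads competing colleges to admit strategically and unfairly. Dai and Jordan (2021a,b) introduced learning into this setting. In their work, "calibration" means tuning a state parameter to maximize a payoff. We use the word in its forecasting sense.

**Learning in Matching Markets.** Existing convergence results for general markets concern particular algorithms that all agents adopt (Liu et al., 2021; Kong and Li, 2023; Shah et al., 2024). Etesami and Srikant (2024) proved that exponential weights converge globally in hierarchical markets and locally in general ones, and designed a different rule for global convergence. These works allow one proposal per period, and the agents learn their own utilities. Our agents know their utilities, make many offers, and face a new cohort in every period. We characterize all cutoff dynamics that reach stability.

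**Calibration in Games.** Best responses to calibrated forecasts approach the set of correlated equilibria (Foster and Vohra, 1997). Convergence to Nash equilibria is known when the players share a deterministic forecast of joint play (Kakade and Foster, 2008; Foster and Hart, 2018), but high-dimensional calibration of this kind is computationally hard (Hazan and Kakade, 2012). Here each agent privately forecasts one number.

**Performative Prediction.** Forecasts that influence their outcomes converge under retraining when the feedback is a strict contraction (Perdomo et al., 2020; Mahrous and Di Pietro, 2026). Without this condition, no-regret learning gives stability of a mixture of models (Farina and Perdomo, 2026). Closest to our inequality, Anagnostides et al. (2026) showed that a distributional relaxation of a fixed point concentrates on the true fixed point of a strict contraction. Matching markets need not be contractions, and they can have many fixed points.

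**Fixed Points.** The monotone and nonexpansive structure of stable matching is classical (Feder, 1992; Subramanian, 1994; Fleiner, 2003; Hatfield and Milgrom, 2005). The link between order preservation and $\ell_1$ nonexpansiveness is due to Crandall and Tartar (1980). Lemma 1 restates this structure for our model.

### 1.2 Contributions and Outline

- We prove that coordinatewise calibration forces a random vector to be a fixed point of any $\ell_1$-nonexpansive map, with a sharp error bound (Section 3, Theorems 2 and 3).
- We deduce that simultaneous learning approaches stability exactly when each agent is calibrated (Theorem 4), and that each agent can meet this condition on its own (Theorem 6).
- We bound the gain from deviating, and show that the bound is optimal up to a constant among efficient procedures unless PPAD is tractable (Section 4, Theorems 7 and 8).
- We obtain exact stability of the realized outcomes in finite markets, including markets with substitutable contracts (Theorem 9).

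Section 2 sets up the model and Section 5 discusses its limits. The proofs are in the Appendix.

## 2. Matching under Uncertain Preferences and Learning Rivals

### 2.1 Running Example

There are $m$ agents $P_1,\ldots,P_m$, which we think of as colleges, with quotas $q_i>0$. In each period Nature draws a state $\omega$ from a fixed unknown distribution, independently of the past. The state determines the cohort of arms, which is a finite measure $\nu_\omega$. A counting measure gives a finite cohort and a nonatomic measure gives a continuum. We call $\nu=\mathbb E\nu_\omega$ the *averaged market*.

Each arm applies to a set of agents and strictly ranks those it finds acceptable among them. Agent $P_i$ assigns a latent utility $U_i(a)\ge0$ to each of its applicants $a$, for example a common score plus a private fit. Utilities, preferences and the state may be correlated in any way.

### 2.2 Cutoff Strategies

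Let $n_i<\infty$ be the expected number of applicants to $P_i$. Ties in utility are broken by lottery numbers, which are included in the description of an arm. The *position* $r_i(a)$ of an applicant is the expected number of applicants that $P_i$ ranks above it. Thus $U_i$ is a nonincreasing function of $r_i$, and $\nu\{r_i\le x\}=x$ for $0\le x\le n_i$.

A *cutoff* is a number $x_i\in[0,R_i]$, where $R_i=n_i+q_i$. The agent pulls the applicants with $r_i(a)\le x_i$ and plans to enroll $q_i-(x_i-n_i)_+$ of them. It therefore plans for empty seats only when it pulls every applicant. Cutoffs are chosen before the state is drawn, and each arm accepts its favorite acceptable offer.

Let $N_i(x,\omega)$ be the resulting enrollment. The realized and expected *enrollment errors* are

$$
\widehat Z_i(x,\omega)=N_i(x,\omega)-q_i+(x_i-n_i)_+,\qquad Z_i(x)=\mathbb E_\omega\widehat Z_i(x,\omega).
$$

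We assume $|\widehat Z_i|\le B_i$. When the number of applicants is not random, one can take $B_i=R_i$. Write $R=\sum_iR_i$, $B=\sum_iB_i$ and $\mathcal K=\prod_i[0,R_i]$.

### 2.3 Instability

The *instability* of a profile $x\in\mathcal K$ is

$$
\Delta(x)=\sum_{i=1}^m|Z_i(x)|.
$$

The matching induced by $x$ is exactly stable in the averaged market with quotas $q_i+Z_i(x)$. Indeed, if an applicant prefers $P_i$ to its assignment, then $P_i$ did not pull it. Hence $x_i<n_i$, and $P_i$ fills the modified quota with arms that it ranks higher. So $\Delta(x)$ is a total change in quotas that suffices for stability, and $\Delta(x)=0$ gives stability with the true quotas.

Define

$$
F_i(x)=x_i-Z_i(x)=q_i+\text{the expected number of offers of }P_i\text{ that are declined}.\tag{1}
$$

Thus $x_i-q_i$ is a forecast of the number of declined offers, and $Z_i$ is the error of that forecast.

**Lemma 1.** *The map $F$ sends $\mathcal K$ into itself, preserves the coordinatewise order, and satisfies $\|F(x)-F(y)\|_1\le\|x-y\|_1$.*

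The positive results of Section 3 use only Lemma 1 and the fact that $\widehat Z_i$ is a bounded unbiased estimate of $x_i-F_i(x)$.

## 3. Calibrated Strategies in Decentralized Matching

### 3.1 The Calibration Inequality

Let $X$ be a random cutoff profile with an arbitrary joint law. Its *calibration errors* are

$$
\delta_i=\sup_{I}\big|\mathbb E[Z_i(X)\mathbf 1(X_i\in I)]\big|,\qquad\delta=\sum_i\delta_i,
$$

where $I$ ranges over intervals. This is the cutoff calibration error of Rossellini et al. (2025). It is at most the usual calibration error $\mathbb E|\mathbb E[Z_i(X)\mid X_i]|$, and it does not change if the cutoff is measured on another increasing scale.

**Theorem 2.** *Let $F:\mathcal K\to\mathcal K$ be any $\ell_1$-nonexpansive map, and let $Z(x)=x-F(x)$. Every random vector $X$ in $\mathcal K$ satisfies*

$$
\delta\ \le\ \mathbb E\|Z(X)\|_1\ \le\ 7\sqrt{R\delta}.\tag{2}
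$$

*In particular, $\mathbb E[Z_i(X)\mid X_i]=0$ for every $i$ if and only if $F(X)=X$ almost surely.*

Two comments may help in reading the theorem. First, Dai and Jordan (2021a) identify two sources of enrollment uncertainty: the state and the rivals' strategies. Theorem 2 says that the second cannot sustain itself. Suppose that colleges act on arbitrarily correlated private information that is independent of the state, and that each expects to meet its plan given what it knows. Then each would still expect to meet its plan if it were shown all the other cutoffs. The calibrated laws are precisely the lotteries over stable cutoffs.

Second, the Lipschitz constant one is the exact threshold. Fix $0<\kappa<1$. On $[-1,1]^2$, let $F(x)$ be $(x_2/\kappa,x_1/\kappa)$ clipped to the square. Let $X_1,X_2$ be uniform on $\{-\kappa,\kappa\}$ with correlation $\kappa$. Then $F$ is $1/\kappa$-Lipschitz and $\mathbb E[F_i(X)\mid X_i]=X_i$, but $X$ is never a fixed point.

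The dependence on both $R$ and $\delta$ in Eq. (2) is unavoidable in matching markets.

**Theorem 3.** *Let $L\ge5$ be an integer, let $m>L$ be even, and let $0<b\le1$. There is a one-state market with unit quotas, in which every arm applies to $L$ agents, and a random profile $X$ such that*

$$
R=m(L+1),\qquad\delta=\frac{mb^2}{2(L-1-b)},\qquad\mathbb E\Delta(X)=mb\ge\sqrt{R\delta}.
$$

### 3.2 Simultaneous Learning

Now let the market run for $T\ge2$ periods. The profile $x^t$ may depend on the past in any way, and the state $\omega^t$ is drawn afterwards. Agent $P_i$ observes its own error $\widehat Z_i^t=\widehat Z_i(x^t,\omega^t)$.

Put $h_i=R_i/T$. Let $\mathcal G_i$ consist of the functions $\pm\mathbf 1_{[kh_i,k'h_i)}$ for integers $0\le k<k'\le T+1$. Define

$$
\widehat\delta_{i,T}=\max_{g\in\mathcal G_i}\frac1T\sum_{t=1}^Tg(x_i^t)\widehat Z_i^t,\qquad
\widehat\delta_T=\sum_i\widehat\delta_{i,T},\qquad
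\Delta_T=\frac1T\sum_{t=1}^T\Delta(x^t).
$$

Each agent can compute $\widehat\delta_{i,T}$ from its own records. Let

$$
\tau_T=\sqrt{\log(T+2)/T},\qquad\rho_T=2B\tau_T+2R/T.
$$

**Theorem 4.** *In every market, and for any rules by which the agents choose cutoffs,*

$$
\mathbb E\widehat\delta_T-\rho_T\ \le\ \mathbb E\Delta_T\ \le\ 8\sqrt{R\,(\mathbb E\widehat\delta_T+\rho_T)}.
$$

*Hence $\mathbb E\Delta_T\to0$ if and only if $\mathbb E\widehat\delta_{i,T}\to0$ for every agent.*

No model of the acceptance probabilities is needed, and the state is never observed. If no rate is required, continuous test functions suffice, as in the weak calibration of Kakade and Foster (2008).

**Corollary 5.** *Suppose that $T^{-1}\sum_{t\le T}f(x_i^t)\widehat Z_i^t\to0$ almost surely, for every agent $P_i$ and every continuous $f$. Then $\Delta_T\to0$ almost surely.*

*An agent with a nonrandom number of applicants meets this condition, whatever its rivals do, by using the moving average*

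$$
x_i^{t+1}=(1-\eta_{it})x_i^t+\eta_{it}\,(q_i+\text{its declined offers in period }t),
$$

*where $\eta_{it}\in(0,1]$ decreases to zero and $t\eta_{it}\to\infty$.*

The agents' step sizes need not be comparable to one another.

### 3.3 Algorithm

An agent can also guarantee a calibration rate. Algorithm 1 adapts a standard construction, which combines exponential weights over tests with randomization between adjacent forecasts (Foster, 1999; Gupta et al., 2022). The additional point to check is that the agent's forecast influences its own outcome.

> **Algorithm 1: Calibrated cutoffs for agent $P_i$**
>
> **Input:** The horizon $T$, the bounds $R_i,B_i$, and the agent's own position scale. Set $\lambda=2\tau_T/B_i$ and $S(g)=0$ for all $g\in\mathcal G_i$.
>
> **for** $t=1,\ldots,T$ **do**
>
> **Step 1:** Form $f=\sum_g e^{\lambda S(g)}g\big/\sum_g e^{\lambda S(g)}$.
>
> **Step 2:** If $f(0)\ge0$, choose $x_i^t=0$. Otherwise, if $f(R_i)\le0$, choose $x_i^t=R_i$. Otherwise, find $k$ with $f(kh_i)<0\le f((k+1)h_i)$, and privately randomize between these two cutoffs so that $\mathbb Ef(x_i^t)=0$.
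>
> **Step 3:** Observe $\widehat Z_i^t$, and add $g(x_i^t)\widehat Z_i^t$ to each $S(g)$.

**Theorem 6.** *Against any rivals that do not see its current random draw, an agent using Algorithm 1 has $\mathbb E\widehat\delta_{i,T}\le2B_i\tau_T+R_i/T$. If every agent uses a method with this guarantee, then $\mathbb E\Delta_T\le12\sqrt{R\rho_T}$.*

When $B\le R$, this gives $\mathbb E\Delta_T/R=O((\log T/T)^{1/4})$. The implied constant does not depend on the number of agents or on the preferences.

## 4. Properties of Calibrated Play: Incentives, Stability and Fairness

### 4.1 Incentive-Compatibility

Fix the rivals' cutoffs, and allow $P_i$ to use any rule that pulls each applicant $a$ with some probability $\alpha(a)$. Let $W_i$ be the expected total utility of the arms it enrolls. Let $\gamma_i\ge\sup_aU_i(a)$ be its marginal penalty for exceeding the quota. There are two natural payoffs:

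$$
\mathcal U_i=W_i-\gamma_i(\mathbb EN_i-q_i)_+,\qquad
\mathcal V_i=W_i-\gamma_i\mathbb E(N_i-q_i)_+.
$$

The first is the expected payoff of Dai and Jordan (2021a), with acceptance probabilities averaged over the state. The second corresponds to their average-case payoff and to the payoff of Che and Koh (2016). Let $\sigma_i(x)=\mathbb E(N_i-\mathbb EN_i)_+$ measure the fluctuation that Nature causes at the profile $x$.

**Theorem 7.** *At any profile $x$, no rule increases $\mathcal U_i$ by more than $\gamma_i|Z_i(x)|$, and no rule increases $\mathcal V_i$ by more than $\gamma_i|Z_i(x)|+\gamma_i\sigma_i(x)$.*

By Theorem 4, calibrated play is therefore an approximate Nash equilibrium for $\mathcal U$ in most periods. This holds even if the deviating agent is shown its rivals' current cutoffs.

For $\mathcal V$, the term $\gamma_i\sigma_i$ remains. Dai and Jordan's mean calibration and oracle strategy both aim to maximize $\mathcal V_i$ against given rivals. The next theorem shows that doing so for all agents at once is intractable.

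**Theorem 8.** *It is PPAD-hard to find a profile at which no agent can increase $\mathcal V_i$ by more than $1/2400$ by changing its cutoff. This holds for markets with two equally likely states and a continuum of arms in finitely many groups, where all utilities and quotas equal $1$, each arm applies to at most two agents, $\gamma_i=5/4$, and $\gamma_i\sigma_i(x)\le1$ for all $x$.*

Theorems 6 and 7 bring all gains below $\gamma_i\sigma_i+\varepsilon$ in most periods, after time polynomial in $R$, $B$, $\max_i\gamma_i$ and $1/\varepsilon$. Suppose that a polynomial-time procedure achieved $10^{-4}\gamma_i\sigma_i+\varepsilon$ instead. We could simulate it with $\varepsilon=10^{-4}$ and check every period, which would solve the problem in Theorem 8. Unless PPAD has randomized polynomial-time algorithms, the guarantee for calibrated agents is thus within a constant factor of the best worst-case guarantee available to any efficient procedure, even a centralized one.

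### 4.2 Stability

When the state moves enrollments, quotas can in general be met only in expectation. When preferences are fixed, we obtain stability of the realized outcome. We treat two settings. In both, the only randomness of Nature is a lottery number $\theta$, uniform on $[0,1)$ and common to all agents, which is drawn after the forecasts are made.

*(a) College admissions.* There is a finite set of arms, with strict preferences on both sides and integer quotas. The applicant of rank $k$ has position $k-\theta$, so $P_i$ pulls its applicants of rank at most $\lfloor x_i+\theta\rfloor$.

*(b) Matching with contracts.* There is a finite set $\mathcal C$ of contracts, each between one agent and one arm. Every participant's choice function is substitutable and satisfies the law of aggregate demand. That is, the rejected set and the number of chosen contracts both increase weakly with the menu.

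For each of its contracts $c$, an agent forecasts the probability $x_c\in[0,1]$ that $c$ will be offered and refused. Let $S=\{c:x_c+\theta\ge1\}$. The agent offers its preferred set among its contracts outside $S$, together with its contracts in $S$. The arms then choose from their offers. The definitions of Section 3 apply with one coordinate for each contract, $R_c=B_c=1$, and $\widehat Z_c=x_c-\mathbf 1(c\text{ is offered and refused})$.

**Theorem 9.** *In settings (a) and (b), the expected fraction of the first $T$ periods whose realized outcome is not exactly stable is at most*

$$
3\,\mathbb E\Delta_T\le24\sqrt{R\,(\mathbb E\widehat\delta_T+\rho_T)}.
$$

*If Algorithm 1 is run independently for every coordinate, this is $O(R(\log T/T)^{1/4})$.*

Vanishing regret cannot replace calibration in this theorem, because mixed equilibria can be unstable (compare Etesami and Srikant, 2024).

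**Example.** There are two agents with quota $1$ and penalty $3$, and two arms. Each agent values a different arm at $2$ and the other arm at $1$. Each arm prefers the agent that values it less. Let each agent pull one arm chosen by a fair coin. Either single offer earns $1$ in expectation, and pulling both arms earns $1/2$. Independent repetition of this play therefore has vanishing swap regret. Yet in half of the periods both agents pull the same arm, and the unmatched agent and arm form a blocking pair.

### 4.3 Fairness

Say that an arm has *justified envy* if it prefers to its own assignment an agent that enrolls a lower-ranked applicant. As Dai and Jordan (2021a) observed, cutoff strategies exclude this: an agent that pulls the lower-ranked applicant also pulls the higher-ranked one. Algorithm 1 uses cutoffs throughout. Fairness therefore holds in every period and every state, including the periods spent learning.

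## 5. Discussion

Stability is a joint property of all the participants in a market. We have shown that, in the long run, it is equivalent to $m$ separate statistical conditions. Each can be checked from one agent's records and secured by that agent alone. Colleges can therefore reach stability without agreeing on an algorithm or sharing data.

The results have limits. They describe most periods, and need not give convergence to a single matching, since a lottery over stable cutoffs is itself calibrated. Under aggregate uncertainty, stability refers to the averaged market. Theorem 3 shows that the conversion from calibration to stability is sharp, but we do not claim that the resulting rate in $T$ is optimal for specially designed algorithms. Finally, we have taken applications as given. Costly applications that respond to past cutoffs fall outside Lemma 1, and it would be valuable to know when calibration still suffices.

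## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1: Nonexpansiveness

By Eq. (1), $F_i(x)\in[q_i,q_i+n_i]$. Suppose that $x\le y$. An offer declined under $x$ is either unacceptable or beaten by another offer. It is therefore still made and still declined under $y$, so $F(x)\le F(y)$.

The total number of declined offers is the number of offers minus the number of matched arms. In passing from $x$ to $y$, the expected number of offers rises by at most $\|y-x\|_1$, and no matched arm becomes unmatched. Hence $\|F(y)-F(x)\|_1\le\|y-x\|_1$.

For general $x$ and $y$, compare both with their coordinatewise maximum $w$, and use $\|w-x\|_1+\|w-y\|_1=\|x-y\|_1$. ∎

### A.2 Proof of Theorem 2: The Calibration Inequality

For a real random variable $X$, let $G(X)=\mathbb E|X-X'|$ be its Gini mean difference, where $X'$ is an independent copy. The main step shows that an inaccurate but calibrated forecast must be less dispersed than its outcome.

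**Lemma 10.** *Let $X$ and $Y$ take values in $[0,r]$. Put*

$$
d=\sup_I\big|\mathbb E[(X-Y)\mathbf 1(X\in I)]\big|,\qquad J=\frac{G(Y)-G(X)}4+d,
$$

*where $I$ ranges over intervals. Then $J\ge0$ and $\mathbb E|X-Y|\le4\sqrt{rJ}+3\sqrt{rd}$.*

**Proof.** Write $Z=X-Y$. Let $\phi$ and $\psi$ be the quantile functions of $X$ and $Y$.

**Step 1.** We pass to the rank of $X$. Let $H$ be the distribution function of $X$, let $\zeta$ be an independent uniform variable, and set

$$
V=(1-\zeta)H(X-)+\zeta H(X).
$$

Then $V$ is uniform on $(0,1)$, and $X=\phi(V)$ almost surely. For fixed $\zeta$, the variable $V$ is a nondecreasing function of $X$. Conditioning on $\zeta$ therefore gives

$$
\big|\mathbb E[Z\mathbf 1(V\in I)]\big|\le d\quad\text{for every interval }I.\tag{3}
$$

**Step 2.** We bound the inversions between $Y$ and $V$. Let $(X',Y',Z',V')$ be an independent copy, and let $s=\operatorname{sgn}(V-V')$. Since $\phi$ is nondecreasing, $\mathbb E[s(X-X')]=G(X)$. By symmetry and Eq. (3),

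$$
\mathbb E[s(Z-Z')]=2\int_0^1\mathbb E[Z\operatorname{sgn}(V-v)]\,dv\le4d.
$$

Thus $\mathbb E[s(Y-Y')]\ge G(X)-4d$. On the event $V<V'$ we have $|Y-Y'|-s(Y-Y')=2(Y-Y')_+$. Using symmetry again,

$$
\mathbb E[(Y-Y')_+\mathbf 1(V<V')]=\frac{G(Y)-\mathbb E[s(Y-Y')]}4\le J.\tag{4}
$$

In particular, $J\ge0$.

**Step 3.** We show that $Y$ is close to $\psi(V)$. For $y\in[0,r]$, let $p(y)=\mathbb P(Y\le y)$. Then $\psi(V)\le y$ exactly when $V\le p(y)$. The events $\{Y\le y\}$ and $\{V\le p(y)\}$ have the same probability, so we may define

$$
e(y)=\mathbb P(Y>y,\ V\le p(y))=\mathbb P(Y\le y,\ V>p(y)).
$$

By independence, $\mathbb P(Y'\le y<Y,\ V<V')\ge e(y)^2$. Integrating over $y$ and applying Eq. (4) gives $\int_0^re(y)^2dy\le J$. By the Cauchy–Schwarz inequality,

$$
\mathbb E|Y-\psi(V)|=2\int_0^re(y)\,dy\le2\sqrt{rJ}.\tag{5}
$$

**Step 4.** We compare the two quantile functions. Let $w=\phi-\psi$, so that Eq. (5) reads $\mathbb E|Z-w(V)|\le2\sqrt{rJ}$. Divide $(0,1)$ into $K$ equal intervals $I_k$. The oscillations of $w$ on these intervals sum to at most $2r$. On each interval, the mean absolute deviation of $w$ from its average is at most half its oscillation. Hence, by Eqs. (3) and (5),

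$$
\mathbb E|w(V)|\le\sum_{k=1}^K\big|\mathbb E[w(V)\mathbf 1(V\in I_k)]\big|+\frac rK\le Kd+2\sqrt{rJ}+\frac rK.
$$

It follows that $\mathbb E|Z|\le4\sqrt{rJ}+Kd+r/K$. If $d=0$, let $K\to\infty$. Otherwise take $K=\lceil\sqrt{r/d}\rceil$ and use $d\le r$. ∎

We now prove the theorem. The lower bound holds because $\delta_i\le\mathbb E|Z_i(X)|$. For the upper bound, let $Y=F(X)$, and apply Lemma 10 to each pair $(X_i,Y_i)$ to obtain numbers $J_i\ge0$. Nonexpansiveness gives

$$
\sum_iG(Y_i)=\mathbb E\|F(X)-F(X')\|_1\le\mathbb E\|X-X'\|_1=\sum_iG(X_i).
$$

Therefore $\sum_iJ_i\le\delta$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|Z(X)\|_1\le\sum_i\Big(4\sqrt{R_iJ_i}+3\sqrt{R_i\delta_i}\Big)\le7\sqrt{R\delta}.\qquad∎
$$

### A.3 Proof of Theorem 3: Sharpness

Spread the arms with unit density on the circle $\mathbb R/m\mathbb Z$, and index the agents modulo $m$. The arms in $(i,i+L]$ apply to $P_i$, and the arm at $i+r$ has position $r$. Each arm finds all its $L$ agents acceptable and prefers those at which its position is larger. Then $R_i=L+1$.

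Suppose that $x\in[1,L]^m$ and $|x_i-x_{i-1}|\le1$ for all $i$. An applicant at position $r$ for $P_i$ has a better offer exactly when $r+k\le x_{i-k}$ for some $k\ge1$. Since $x_{i-k}-k\le x_{i-1}-1$, this is equivalent to $r\le x_{i-1}-1$. Moreover, $0\le x_{i-1}-1\le x_i$. So a mass $x_{i-1}-1$ of the offers of $P_i$ is declined, and $Z_i(x)=x_i-x_{i-1}$.

Let $\Theta$ be uniform on $[1,L-b]$. A fair coin selects either the even or the odd agents. The selected agents use the cutoff $\Theta+b$, and the others use $\Theta$. Then $|Z_i(X)|=b$ always. The signed measure $\mathbb E[Z_i(X)\mathbf 1(X_i\in\cdot)]$ has density

$$
\frac{b}{2(L-1-b)}\Big(\mathbf 1_{(L-b,L]}-\mathbf 1_{[1,1+b)}\Big).
$$

Hence $\delta_i=b^2/(2(L-1-b))$. Finally, $R\delta\le m^2b^2(L+1)/(2L-4)\le m^2b^2$, because $L\ge5$. ∎

### A.4 Proof of Theorem 4 and Corollary 5: Simultaneous Learning

**Step 1.** We control the noise. Let

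$$
M=\sum_i\max_{g\in\mathcal G_i}\frac1T\sum_{t=1}^Tg(x_i^t)\big(\widehat Z_i^t-Z_i(x^t)\big).
$$

Given the past and $x^t$, each term of the inner sum has mean zero and lies in an interval of length $2B_i$. By Hoeffding's lemma, the inner sum has moment generating function at most $\exp(T\lambda^2B_i^2/2)$. The expected maximum of these sums is therefore at most $B_i\sqrt{2T\log|\mathcal G_i|}$. Since $|\mathcal G_i|\le(T+2)^2$, we get $\mathbb EM\le2B\tau_T$. The inequality $\widehat\delta_T\le\Delta_T+M$ now proves the lower bound.

**Step 2.** We apply Theorem 2 to the realized path. Round each $x_i^t$ down to a multiple of $h_i$, and call the resulting profile $\bar x^t$. By Lemma 1, $\|Z(x^t)-Z(\bar x^t)\|_1\le2R/T$.

Let $X=\bar x^t$ for a uniformly random $t$. For any interval $I$, the indicator $\mathbf 1(\bar x_i^t\in I)$ is either identically zero or of the form $g(x_i^t)$ with $g\in\mathcal G_i$. As $\mathcal G_i$ is closed under negation, the total calibration error of $X$ is at most $\widehat\delta_T+M+2R/T$. Thus

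$$
\Delta_T\le7\sqrt{R(\widehat\delta_T+M+2R/T)}+2R/T\le8\sqrt{R(\widehat\delta_T+M+2R/T)},
$$

where the last step uses $T\ge2$. Taking expectations and applying Jensen's inequality proves the theorem.

**Step 3.** We prove the first part of the corollary. By the strong law for bounded martingale differences, its hypothesis is unchanged if $\widehat Z_i^t$ is replaced by $Z_i(x^t)$ or by any other bounded unbiased estimate. Almost surely, the version with $Z_i(x^t)$ holds for a countable dense set of continuous functions, and hence for all of them.

Since $Z$ is continuous, every weak limit of the empirical laws of $(x^t)$ then satisfies $\mathbb E[Z_i(X)\mid X_i]=0$ for all $i$. By Theorem 2, $\Delta$ has mean zero under every such limit. Compactness of $\mathcal K$ gives $\Delta_T\to0$.

**Step 4.** For the moving average, drop the index $i$ and write $x^{t+1}=x^t-\eta_tz_t$. By Eq. (1), $z_t$ is a bounded unbiased estimate of the agent's expected error, and the iterates stay in $[0,R_i]$. If $f$ is continuously differentiable with antiderivative $\Phi$, then

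$$
f(x^t)z_t=\frac{\Phi(x^t)-\Phi(x^{t+1})}{\eta_t}+O(\eta_t).
$$

Summation by parts gives $\sum_{t\le T}f(x^t)z_t=O(1/\eta_T+\sum_{t\le T}\eta_t)=o(T)$. Uniform approximation extends this to all continuous $f$. ∎

### A.5 Proof of Theorem 6: Calibration of Algorithm 1

Condition on the past and on the rivals' current cutoffs, and write $z(y)=Z_i(y,x_{-i}^t)$. Lemma 1 gives

$$
z(0)\le0,\qquad z(R_i)\ge0,\qquad z(y+h_i)-z(y)\le h_i.
$$

In the first two cases of Step 2, we therefore have $f(x_i^t)z(x_i^t)\le0$. In the third case, let $p$ be the probability of the larger cutoff. Since $\mathbb Ef(x_i^t)=0$ and $|f|\le1$,

$$
\mathbb E[f(x_i^t)z(x_i^t)]=p\,f((k+1)h_i)\,\big[z((k+1)h_i)-z(kh_i)\big]\le h_i.
$$

So $\mathbb E[f(x_i^t)\widehat Z_i^t\mid\text{past}]\le h_i$ in every case.

Let $\Psi_t=\sum_ge^{\lambda S(g)}$ after period $t$. For $|y|\le B_i$, convexity gives $e^{\lambda y}\le\cosh(\lambda B_i)+(y/B_i)\sinh(\lambda B_i)$. Hence

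$$
\mathbb E[\Psi_t\mid\text{past}]\le\Psi_{t-1}\cosh(\lambda B_i)(1+\lambda h_i)\le\Psi_{t-1}\exp(\lambda^2B_i^2/2+\lambda h_i).
$$

Since $\lambda T\widehat\delta_{i,T}\le\log\Psi_T$, Jensen's inequality yields

$$
\mathbb E\widehat\delta_{i,T}\le\frac{\log|\mathcal G_i|}{\lambda T}+\frac{\lambda B_i^2}2+h_i\le2B_i\tau_T+\frac{R_i}T.
$$

If this holds for all agents, then $\mathbb E\widehat\delta_T\le\rho_T$. Theorem 4 gives $\mathbb E\Delta_T\le8\sqrt{2R\rho_T}\le12\sqrt{R\rho_T}$. ∎

### A.6 Proof of Theorem 7: Incentives of Agents

Let $\mu$ be the restriction of $\nu$ to those applicants of $P_i$ who would accept its offer, given $x_{-i}$. Choose $p\in[0,\gamma_i]$ such that the applicants pulled by $x_i$ have utility at least $p$ and the others have utility at most $p$. If $x_i>n_i$, take $p=0$.

Since $\gamma_iy_+\ge py$ for all real $y$, every rule $\alpha$ satisfies

$$
\mathcal U_i(\alpha)\le\int(U_i-p)\alpha\,d\mu+pq_i\le\int(U_i-p)_+\,d\mu+pq_i.
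$$

Let $D=\mathbb EN_i(x,\omega)$. The cutoff $x_i$ earns $\int(U_i-p)_+d\mu+pD-\gamma_i(D-q_i)_+$. The gain from deviating is therefore at most

$$
\gamma_i(D-q_i)_+-p(D-q_i).
$$

If $x_i\le n_i$, then $D-q_i=Z_i(x)$. Otherwise, $p=0$ and $D-q_i\le Z_i(x)$. In both cases the gain is at most $\gamma_i|Z_i(x)|$.

For the second payoff, Jensen's inequality gives $\mathcal V_i(\alpha)\le\mathcal U_i(\alpha)$. Also, $(N_i-q_i)_+\le(D-q_i)_++(N_i-D)_+$, so $\mathcal V_i(x_i)\ge\mathcal U_i(x_i)-\gamma_i\sigma_i(x)$. ∎

### A.7 Proof of Theorem 8: Hardness under Two States

We reduce from Pure-Circuit. An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following constraints.

- A NOT gate (one input) or a NOR gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
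- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3). We make the agents behave like the players in a threshold game of Papadimitriou and Peng (2021).

**Step 1.** We build a directed graph with a threshold $t_v$ at each vertex $v$. Every node of the circuit is a vertex with threshold $1/2$. For a NOT or NOR gate, draw an edge from each input to the output. For a PURIFY gate, add two auxiliary vertices with thresholds $1/3$ and $2/3$. Draw an edge from the input to each auxiliary vertex, and an edge from each auxiliary vertex to a different output. All in-degrees $d_v^-$ and out-degrees $d_v^+$ are at most two.

**Step 2.** We build the market. There is one agent for each vertex, and there are two states, high and low. The arms are as follows.

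- For each edge $u\to v$, a group of mass $1/8$ applies to $u$ and $v$. In the high state it finds neither acceptable. In the low state it finds both acceptable and prefers $u$.
- A further mass $2$ applies only to $v$. All of it finds $v$ acceptable in the high state. In the low state, the mass that does so is
$$
\frac12+\frac{t_v}{16}-\frac{d_v^+}8-\frac{d_v^-}{16}\in(0,1).
$$

Ties are broken independently across agents. Thus $v$ pulls the fraction $\xi_v=\min(x_v/n_v,1)$ of each group that applies to it. Put

$$
z_v=2\xi_v-1\in[-1,1],\qquad s_v=t_v-\sum_{u\to v}z_u.
$$

The enrollment of $v$ in the high state is $2\xi_v$. In the low state, each outgoing edge contributes $\xi_v/8$, and each incoming edge $u\to v$ contributes $\xi_v(1-z_u)/16$. The total enrollment in the low state is therefore $\xi_v(1/2+s_v/16)$. This is below the quota, since $|s_v|\le8/3$. Consequently $\sigma_v\le1/2$, and

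$$
\mathcal V_v=(1+z_v)\Big(\frac58+\frac{s_v}{64}\Big)-\frac58(z_v)_+.
$$

As a function of $z_v$, this has slope at least $1/2$ on $[-1,0]$ and slope $s_v/64$ on $[0,1]$. It is continuous in $z$ and concave in $z_v$, so an equilibrium exists.

**Step 3.** We decode a profile at which no agent can gain more than $1/2400$. The slopes imply that $z_v\ge-1/1200$ for all $v$. Since $384/2400<1/6$, they also imply

$$
s_v\ge\tfrac16\ \Longrightarrow\ z_v\ge\tfrac56,\qquad\qquad s_v\le-\tfrac16\ \Longrightarrow\ z_v\le\tfrac16.\tag{6}
$$

Assign to $v$ the value $0$ if $z_v\le1/6$, the value $1$ if $z_v\ge5/6$, and $\bot$ otherwise.

Consider a vertex with threshold $1/2$. If all its in-neighbors have value $0$, their $z$-values sum to at most $1/3$. If one of them has value $1$, the sum is at least $2/3$. By Eq. (6), the vertex acts as a NOT or NOR gate.

Now consider a PURIFY gate with input $u$. By Eq. (6), both auxiliary vertices have value $1$ if $z_u\le1/6$, and both have value $0$ if $z_u\ge5/6$. Moreover, the first has value $0$ whenever $z_u\ge1/2$, and the second has value $1$ whenever $z_u\le1/2$. The outputs negate the auxiliary vertices, so the PURIFY constraint holds. The assignment solves the circuit. ∎

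### A.8 Proof of Theorem 9: Exact Stability

**Lemma 11.** *Suppose that the $R_i$ are integers. Let $F^0$ be an order-preserving, $\ell_1$-nonexpansive map from the integer points of $\mathcal K$ to themselves. For $x\in\mathcal K$, let $\xi_i=\lfloor x_i+\theta\rfloor$ and $F(x)=\mathbb E_\theta F^0(\xi)$. Then $F$ has the properties in Lemma 1, and*

$$
\mathbb P_\theta\big(F^0(\xi)\ne\xi\big)\le3\|x-F(x)\|_1.
$$

**Proof.** The first claim holds because rounding preserves order and $\mathbb E|\lfloor y+\theta\rfloor-\lfloor y'+\theta\rfloor|=|y-y'|$. For the second, fix $x$, and write $Z=x-F(x)$ and $\Delta=\|Z\|_1$. We may assume $\Delta<1/3$.

As $\theta$ increases from $0$ to $1$, each coordinate of $\xi$ increases at most once, by one unit. Carry out simultaneous increases one at a time. The increase of coordinate $l$ either leaves $F^0$ unchanged or raises a single coordinate, denoted $p(l)$, by one unit. This defines a partial map $p$ on the coordinates. There are integers $c_i$ such that

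$$
F_i^0(\xi)=c_i+\sum_{l:\,p(l)=i}\xi_l\quad\text{for all }\theta.
$$

Let $\epsilon_l=\xi_l-x_l\in(\theta-1,\theta]$. Since $\mathbb E\xi=x$, the integer $Z_i^\theta=\xi_i-F_i^0(\xi)$ satisfies

$$
Z_i^\theta=Z_i+\epsilon_i-\sum_{l:\,p(l)=i}\epsilon_l.\tag{7}
$$

Delete from the graph of $p$ the edges that lie on cycles, including loops. What remains is a forest, with edges directed toward the roots, in which every vertex of a cycle is a root. Let $S_i$ be the sum of $Z_l$ over the subtree rooted at $i$. Then $|S_i|\le\Delta$ for every $i$, and the sum of $|S_i|$ over the vertices on cycles is at most $\Delta$.

Suppose that $\Delta<\theta<1-\Delta$, so that $|\epsilon_l|<1-\Delta$ for all $l$. We claim that $Z_i^\theta=0$ and $\epsilon_i=-S_i$ whenever $i$ is not on a cycle. By induction from the leaves, Eq. (7) gives $Z_i^\theta=S_i+\epsilon_i$. This integer has absolute value below one, so it is zero, and the claim follows.

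If $i$ lies on a cycle and $l$ is its predecessor there, Eq. (7) now gives $Z_i^\theta=S_i+\epsilon_i-\epsilon_l$. It follows that $S_i-x_i+x_l$ is an integer, and hence

$$
Z_i^\theta=\lfloor x_i+\theta\rfloor-\lfloor x_i-S_i+\theta\rfloor.
$$

The right side is nonzero on a set of $\theta$ of measure at most $|S_i|$. Thus $Z^\theta=0$ outside a set of measure at most $2\Delta+\Delta$. ∎

It remains to exhibit, in each setting, such a map $F^0$ whose fixed points give stable outcomes.

In setting (a), let $F_i^0(\xi)$ be $q_i$ plus the number of declined offers of $P_i$ under the integer cutoffs $\xi$. This is the map in Eq. (1) at integer points, so Lemma 1 applies. At a fixed point, the matching is stable with the true quotas, by Section 2.3.

In setting (b), let $C_P$ and $C_A$ be the combined choice functions of the agents and of the arms. Identify sets with their indicator vectors, and put

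$$
O(S)=S\cup C_P(\mathcal C\setminus S),\qquad F^0(S)=O(S)\setminus C_A(O(S)).
$$

By substitutability and the law of aggregate demand, adding one contract to a menu weakly enlarges the rejected set, by at most one contract. Both rejection maps are therefore order-preserving and nonexpansive. The set $O(S)$ is the complement of what the agents reject from $\mathcal C\setminus S$, so $O$ and $F^0$ have these properties too.

If $F^0(S)=S$, the outcome is

$$
M=C_A(O(S))=C_P(\mathcal C\setminus S).
$$

Such an outcome is stable (Fleiner, 2003; Hatfield and Milgrom, 2005), and we recall the argument. By substitutability, both sides keep all of $M$ when it is offered alone. Any contract $c\notin M$ lies in $O(S)$ or in $\mathcal C\setminus S$. The corresponding side chooses exactly $M$ from $M\cup\{c\}$, by substitutability and the law of aggregate demand. That side then rejects $c$ from every larger menu, so $c$ belongs to no blocking set.

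In both settings, Lemma 11 bounds the conditional probability that period $t$ is unstable by $3\Delta(x^t)$. Averaging over $t$ and applying Theorems 4 and 6 completes the proof. ∎
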